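# The price of noise for list-replicable learning of extremal classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Blondal, Hatami, Hatami, Lalov and Tretiak used topological dimension theory to show that a finite extremal class of VC dimension $d$ can be learned list-replicably with lists of size $d+1$, even by a proper learner. Their theorem concerns realizable distributions. We ask how far it extends to arbitrary distributions, when the learner must reach loss $\alpha\cdot\mathrm{opt}+\epsilon$.

The list size $d+1$ survives with $\alpha=d+1$, and this constant cannot be lowered. Longer lists help only slowly: for half-spaces in $\mathbb R^d$, every learner needs lists of size $d^2/(16\alpha)$. Under a constant rate of noise, even beating a random guess takes lists of size $\Omega(d^2)$. Proper learners need lists of size $2^{\Omega(d/\alpha)}$, and their worst-case list size over extremal classes with $M$ concepts is $M^{\Theta(1/\alpha)}$, up to polylogarithmic factors.

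## 1 Introduction

A learner is list-replicable if, for each data distribution, its output almost always falls in a short list of accurate hypotheses [CMY23, DPVV23]. The best possible list size is a topological quantity. Blondal, Hatami, Hatami, Lalov and Tretiak [BHH+25] identified it with a covering dimension of the space of realizable distributions, and computed it for extremal classes. If $\mathcal E$ is extremal and is not the whole binary cube, then

$$\mathrm{LR}(\mathcal E)=\mathrm{LR}_{\rm prop}(\mathcal E)=\mathrm{VC}(\mathcal E)+1. \tag{1}$$

Here $\mathrm{LR}$ is the optimal list size, and $\mathrm{LR}_{\rm prop}$ is the optimal list size for proper learners.

Their proof retracts the realizable distributions onto a cubical complex of dimension $\mathrm{VC}(\mathcal E)$. That complex is contractible, so the map extends to distributions that are not realizable. The question is how accurate such an extension can be.

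Optimal accuracy is too much to ask, since only finite classes reach loss $\mathrm{opt}+\epsilon$ with a list size independent of $\epsilon$ [CCMY24]. We therefore allow loss $\alpha\cdot\mathrm{opt}+\epsilon$. For every $\alpha$, this is the usual requirement on realizable distributions. We write $\mathrm{LR}^\alpha$ and $\mathrm{LR}^\alpha_{\rm prop}$ for the resulting list sizes.

We show that (1) holds for $\alpha\ge \mathrm{VC}(\mathcal E)+1$, and that this threshold is exact. For constant $\alpha$, both equalities in (1) fail by a wide margin. There are extremal classes of half-spaces of VC dimension $d$ with

$$\mathrm{LR}^\alpha\ge \frac{d^2}{16\alpha},\qquad\text{and others with}\qquad \mathrm{LR}^\alpha_{\rm prop}\ge 2^{\Omega(d/\alpha)}. \tag{2}$$

Earlier work on the agnostic setting asks which infinite classes admit finite lists. Besides [CCMY24], the papers [BGHH25, HM25] show that lists whose size depends on $\epsilon$ exist exactly for Littlestone classes. For finite extremal classes and $\alpha\ge2$, the lower bounds we know of are the realizable ones [CMY23, BHH+25, BHH+26], which are linear in $d$. Superlinear lists are known for classes that are not extremal [CCMY24, Zha26]. By (1), those examples do not embed in an extremal class of comparable VC dimension.

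### 1.1 Preliminaries and definitions

#### 1.1.1 List replicability with an approximation factor

All domains $\mathcal X$ are finite, and all classes $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ are nonempty. Let $\Omega=\mathcal X\times\{\pm1\}$ be the set of *examples*, and let $\Delta$ be the simplex of distributions on $\Omega$. A hypothesis $h$ is *right* on $(x,b)$ if $h(x)=b$. For $\mu\in\Delta$, put

$$\mathrm{loss}_\mu(h)=\Pr_{(x,b)\sim\mu}[h(x)\ne b],\qquad \mathrm{opt}_\mu=\min_{c\in\mathcal C}\mathrm{loss}_\mu(c).$$

**Definition 1.1.** For $\alpha\ge1$, let $\mathrm{LR}^\alpha(\mathcal C)$ be the least $L$ with the following property. For all $\epsilon,\delta>0$ there are a randomized learning rule and a sample size such that every $\mu\in\Delta$ has a list of at most $L$ hypotheses for which:

- each hypothesis in the list has loss at most $\alpha\cdot\mathrm{opt}_\mu+\epsilon$;
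- on an i.i.d. sample from $\mu$, the output lies in the list with probability at least $1-\delta$.

Requiring the lists to lie in $\mathcal C$ defines $\mathrm{LR}^\alpha_{\rm prop}(\mathcal C)$. Considering only $\mu$ with $\mathrm{opt}_\mu=0$ gives $\mathrm{LR}(\mathcal C)$ and $\mathrm{LR}_{\rm prop}(\mathcal C)$.

#### 1.1.2 Extremal classes and half-spaces

A class *shatters* $S\subseteq\mathcal X$ if it realizes all sign patterns on $S$. It *strongly shatters* $S$ if it does so with concepts that agree outside $S$. It is *extremal* if these two notions coincide. The VC dimension is the largest size of a shattered set.

A class of VC dimension $d$ is *maximum* if it realizes $\sum_{i\le d}\binom{|S|}{i}$ patterns on every $S\subseteq \mathcal X$. Maximum classes are extremal.

**Example 1.2 (Half-spaces).** Call a finite set $P\subset\mathbb R^d$ of more than $d$ points *generic* if any $d$ of the hyperplanes $\{v:\langle v,x\rangle=1\}$, $x\in P$, meet in exactly one point, and no $d+1$ of them meet. Let $\mathcal H_P$ consist of the concepts

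$$c_v(x)=\operatorname{sign}(\langle v,x\rangle-1),\qquad x\in P,$$

where $v$ lies on none of these hyperplanes. By the formula for the number of cells of a simple arrangement, $\mathcal H_P$ is maximum of VC dimension $d$.

### 1.2 Main contributions

Our first theorem finds the best approximation factor at the optimal list size.

**Theorem A.** *Let $\mathcal E$ be an extremal class of VC dimension $d\ge1$. Then*

$$\mathrm{LR}^\alpha(\mathcal E)=\mathrm{LR}^\alpha_{\rm prop}(\mathcal E)=d+1\qquad\text{for every }\alpha\ge d+1.$$

*If $\mathcal E$ is maximum and $\mathcal E\neq\{\pm1\}^{\mathcal X}$, then $\mathrm{LR}^\alpha(\mathcal E)\ge d+2$ for every $\alpha<d+1$.*

This leaves open the possibility that lists of size $O(d)$ achieve a constant factor. Our main theorem shows that they cannot achieve any factor $o(d)$.

**Theorem B (Main theorem).** *For every $d\ge2$ there is a generic set $P\subset\mathbb R^d$ of $(6d^2+1)^d$ points such that*

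$$\mathrm{LR}^\alpha(\mathcal H_P)\ge\frac{d^2}{16\alpha}\qquad\text{for every }\alpha\ge1.$$

We prove more in Theorem 5.1. A learner that is promised $\mathrm{opt}_\mu\le\eta$, and only has to reach loss below $1/2$, needs lists of size greater than $\eta d^2/8$.

*Proof overview.* A $p\times d$ matrix encodes a distribution in which the rows are positive examples and their negatives are negative examples. Negating the matrix flips every label. If the matrix has rank at least $p-j$, then some half-space has loss at most $j/p$.

For $p$ near $d/2$, there is a linear space of dimension about $jd/2$ whose nonzero members all have rank at least $p-j$. So each row that the best half-space is allowed to miss adds $\Omega(d)$ dimensions to an antipodal sphere of distributions. The local Borsuk–Ulam theorem converts the dimension of this sphere into a bound on the list size. ∎

The proof applies without change to homogeneous half-spaces. Thus the bound $\mathrm{LR}(\mathcal C)\le\text{sign-rank}(\mathcal C)$, discussed in [BHH+25], also fails quadratically under noise.

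For proper learners the cost is exponential, and we determine the exponent up to a constant factor.

**Theorem C.** *Let $\alpha\ge1$.*

1. *Let $d\ge12\alpha$ be a multiple of $6$. There are a generic set $P\subset\mathbb R^d$, and an extremal class $\mathcal E$ with at most $2^d$ concepts on at most $2^d$ points, such that both $\mathcal H_P$ and $\mathcal E$ satisfy*
$$\mathrm{LR}^\alpha_{\rm prop}\ge \frac d{48}\,2^{d/(6\alpha)}.$$
2. *Every extremal class with $M$ concepts satisfies $\mathrm{LR}^\alpha_{\rm prop}=O\big(M^{40/\alpha}\log^{13}(2M)\big)$.*

Improper learners do much better, by a recent theorem of Zhang [Zha26].

**Proposition 1.3.** *Every class with $M$ concepts on $n$ points satisfies $\mathrm{LR}^3=O(\log(2M)\log^2(2n))$.*

Hence, for every fixed $\alpha\ge3$, the class $\mathcal E$ of Theorem C has improper list size $O(d^3)$ and proper list size $2^{\Omega(d)}$.

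### 1.3 Concluding remarks

By Theorems A and B, the best worst-case factor for lists of size between $d+1$ and $O(d)$ is $\Theta(d)$. We do not know whether Theorem B is tight for small $\alpha$. For the class in that theorem, Proposition 1.3 gives $\mathrm{LR}^3=O(d^4\log^3d)$.

**Question 1.4.** Does every extremal class of VC dimension $d$ satisfy $\mathrm{LR}^\alpha=O(d^2/\alpha)$ for $3\le\alpha\le d$?

**Question 1.5.** Can $M$ be replaced by $2^{O(d)}$ in the second part of Theorem C, where $d$ is the VC dimension?

### 1.4 Paper organization

Section 2 collects known facts about extremal classes and covers. Section 3 sets up the passage between learners and covers. Sections 4, 5 and 6 prove Theorems A, B and C. Proposition 1.3 is proved at the end of Section 6.

## 2 Background

**Notation.** We write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. For a finite set $I$, let $\Sigma_I$ be the simplex of probability vectors indexed by $I$. A set of examples is *realizable* if some concept is right on all of them. Flipping the label of one point in every concept preserves extremality and all the list sizes above.

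### 2.1 Extremal classes

**Fact 2.1 ([Law83, BCDK06]).** *If $\mathcal E$ is extremal, then so are its restrictions $\mathcal E|_T$ and its complement $\{\pm1\}^{\mathcal X}\setminus\mathcal E$. An extremal class induces a connected subgraph of the hypercube.*

The following Helly property is a standard consequence.

**Lemma 2.2.** *Let $\mathcal E$ be extremal of VC dimension $d\ge1$. A set of examples is realizable if all its subsets of size at most $d+1$ are.*

*Proof.* Suppose that a minimal non-realizable set has size at least $d+2\ge3$. By minimality it does not contain both labels of a point, so it is a pattern $q$ on some set $T$. Again by minimality, every neighbor of $q$ in $\{\pm1\}^T$ belongs to $\mathcal E|_T$. The complement of $\mathcal E|_T$ is connected, so it equals $\{q\}$. Then $\mathcal E$ shatters $|T|-1\ge d+1$ points, a contradiction. ∎

### 2.2 Covering theorems

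**Theorem 2.3 (KKM lemma, open form [KKM29]).** *Let $\{A_i\}_{i\in I}$ be an open cover of $\Sigma_I$ such that $t_i>0$ for all $t\in A_i$. Then $\bigcap_{i\in I}A_i\ne\emptyset$.*

**Theorem 2.4 (Local Borsuk–Ulam theorem [CCMY24]).** *Suppose that no member of a finite open cover of $\mathbb S^n$ contains two antipodal points. Then some point lies in at least $n/2+1$ members.*

## 3 Covering toolkit

The first two lemmas adapt the correspondence between learners and covers from [CMY23] and [BHH+25, Theorem 4.1].

**Lemma 3.1.** *Let $T$ be a compact metric space, and let $t\mapsto\mu_t\in\Delta$ and $\lambda:T\to\mathbb R$ be continuous. Fix a learning rule, a sample size, and a set $\mathcal H$ of hypotheses. Suppose that each $\mu_t$ has a list of at most $L$ hypotheses from $\mathcal H$, all of loss less than $\lambda(t)$, that contains the output with probability greater than $L/(L+1)$.*

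*Then $T$ has an open cover $\{V_h\}_{h\in\mathcal H}$ in which every point lies in at most $L$ sets, and $\mathrm{loss}_{\mu_t}(h)<\lambda(t)$ for all $t\in V_h$.*

*Proof.* Let $V_h$ be the set of $t$ for which $\mathrm{loss}_{\mu_t}(h)<\lambda(t)$ and $h$ is output with probability greater than $1/(L+1)$. The output probability is a polynomial in $\mu_t$, so $V_h$ is open. The most likely member $h$ of the list of $\mu_t$ satisfies $t\in V_h$. No point lies in $L+1$ sets, because the output probabilities sum to one. ∎

If $\mathrm{LR}^\alpha(\mathcal C)\le L$, the lemma applies with $\lambda(t)=\alpha\cdot\mathrm{opt}_{\mu_t}+\epsilon$ for any $\epsilon>0$. For proper learners we may take $\mathcal H=\mathcal C$.

Call a function on a topological space *$L$-local* if every point has a neighborhood on which it takes at most $L$ values.

**Lemma 3.2.** *Suppose that for every $\epsilon>0$ there is an $L$-local function $F:\Delta\to\{\pm1\}^{\mathcal X}$ with $\mathrm{loss}_\mu(F(\mu))\le\alpha\cdot\mathrm{opt}_\mu+\epsilon$ for all $\mu$. Then $\mathrm{LR}^\alpha(\mathcal C)\le L$. If each $F$ takes values in $\mathcal C$, then $\mathrm{LR}^\alpha_{\rm prop}(\mathcal C)\le L$.*

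*Proof.* By the Lebesgue number lemma, there is $\beta\in(0,\epsilon]$ such that $F$ takes at most $L$ values on every $\ell_1$-ball of radius $\beta$. The learner applies $F$ to the empirical distribution. The list of $\mu$ is the set of values of $F$ on the ball around $\mu$.

For a large enough sample size, independent of $\mu$, the output is in the list with probability at least $1-\delta$. Both $\mathrm{loss}$ and $\mathrm{opt}$ are $1$-Lipschitz, so each listed hypothesis has loss at most $\alpha\cdot\mathrm{opt}_\mu+(\alpha+2)\epsilon$. ∎

We use (1), which is [BHH+25, Corollary 5.5], through the next lemma. Define the compact set

$$K_{\mathcal C}=\{w\in[0,1]^\Omega:\ \operatorname{supp}(w)\text{ is realizable by }\mathcal C\}.$$

As in [Zha26], let $\mathcal C^+$ be obtained from $\mathcal C$ by adding a point $x_0$ that every concept labels $+1$.

**Lemma 3.3.** *There is an $\mathrm{LR}(\mathcal C^+)$-local function $B:K_{\mathcal C}\to\{\pm1\}^{\mathcal X}$ such that $B(w)$ is right on every $z$ with $w(z)=1$. If $\mathcal C$ is extremal of VC dimension $d$, then $B$ can be taken to be $(d+1)$-local with values in $\mathcal C$.*

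*Proof.* Add a unit mass at $(x_0,+1)$ to $w$ and normalize. This gives a distribution $\mu_w$ that is realizable by $\mathcal C^+$ and depends continuously on $w$. Apply Lemma 3.1 with $\lambda=1/(|\Omega|+1)$. If $w\in V_h$ and $w(z)=1$, then $\mu_w(z)\ge\lambda$, so $h$ is right on $z$.

Shrink $\{V_h\}$ to a closed cover. Let $B(w)$ be the restriction to $\mathcal X$ of any $h$ whose closed set contains $w$. A small neighborhood of $w$ meets only the closed sets that contain $w$, which gives locality.

If $\mathcal C$ is extremal, then $\mathcal C^+$ is extremal, has the same VC dimension, and is not a whole cube. By (1), we can start from a proper learner with list size $d+1$. ∎

Finally, we let the nearly optimal concepts vote. Fix $\rho>0$ and put $\theta_\mu=\mathrm{opt}_\mu+\rho$. Let $Q_\mu$ be the distribution on $\mathcal C$ proportional to $(\theta_\mu-\mathrm{loss}_\mu(c))_+$. Let $e_\mu(z)$ be the probability that $c\sim Q_\mu$ is wrong on $z$. All these quantities are continuous in $\mu$, and

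$$\sum_{z\in\Omega}\mu(z)\,e_\mu(z)=\mathbb E_{c\sim Q_\mu}\,\mathrm{loss}_\mu(c)\le\theta_\mu. \tag{3}$$

## 4 Theorem A: The approximation factor at the optimal list size

### 4.1 Lower bound

**Lemma 4.1.** *Suppose that $\mathcal C$ realizes all patterns on some $k\ge1$ points, with at most one exception. Then $\mathrm{LR}^\alpha(\mathcal C)\ge k+1$ for every $\alpha<k$. If there is no exception, this holds for every $\alpha$.*

*Proof.* Name the points $1,\dots,k$. After flipping labels, we may assume that every pattern containing a $-1$ is realized. Choose $0<\epsilon\le1/k$. If the all-plus pattern is missing, also require $\alpha/k+\epsilon\le1$.

For $t\in\Sigma_{\{0,\dots,k\}}$, define $y\in[-1,1]^k$ by

$$y_i=\frac{2t_i}{\max_{0\le j\le k}t_j}-1.$$

Let $\mu_t(i,b)$ be proportional to $(by_i)_++1-\|y\|_\infty$, for $i\in[k]$ and $b=\pm1$. These weights never all vanish, so $\mu_t$ is continuous in $t$.

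On the boundary of the simplex we have $\|y\|_\infty=1$. There $\mu_t$ gives mass $|y_i|/\|y\|_1$ to $(i,\operatorname{sign}y_i)$, and this mass is at least $1/k$ when $|y_i|=1$. At such $t$ we also have $\mathrm{opt}_{\mu_t}=0$, unless all $y_i$ are positive and the all-plus pattern is missing.

Take the cover $\{V_h\}$ of Lemma 3.1. For $i\in[k]$, let $A_i$ be the union of the $V_h$ such that $i$ is the first point of $[k]$ with $h(i)=+1$. Let $A_0$ be the union of the remaining $V_h$. We check the hypothesis of Theorem 2.3. Let $t\in V_h$.

- Suppose $t_i=0$ with $i\ge1$. Then $y_i=-1$ and $\mathrm{opt}_{\mu_t}=0$. So $h(i)=-1$, and therefore $t\notin A_i$.
- Suppose $t_0=0$. Then some $y_i$ equals $1$. If $\mathrm{opt}_{\mu_t}=0$, then $h(i)=+1$. Otherwise all examples of $\mu_t$ are positive. Misclassifying only the lightest one shows that $\mathrm{opt}_{\mu_t}\le1/k$. So $h$ has loss less than $1$, and is positive somewhere on $[k]$. In both cases $t\notin A_0$.

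Some point therefore lies in all the $A_i$, and hence in $k+1$ of the sets $V_h$. ∎

A shattered set of size $d$ gives $\mathrm{LR}^\alpha(\mathcal E)\ge d+1$ for every $\alpha$. A maximum class other than the cube has at least $d+1$ points, and it misses exactly one pattern on any $d+1$ of them. This gives the last assertion of Theorem A.

### 4.2 Upper bound

We keep the examples on which the vote is nearly unanimous. Turning such a vote into a concept by a Helly property is the argument behind the centerpoint theorem. It was used for proper learning in [BHMZ20].

*Proof of the upper bound in Theorem A.* Let $k=d+1$. Choose a continuous $\varphi:[0,1]\to[0,1]$ that equals $1$ on $[0,1/(k+\rho)]$ and $0$ on $[1/k,1]$. Put $w_\mu(z)=\varphi(e_\mu(z))$.

Every $z\in\operatorname{supp}(w_\mu)$ has $e_\mu(z)<1/k$. By the union bound, any $k$ such examples are realizable. Lemma 2.2 then gives $w_\mu\in K_{\mathcal E}$.

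Let $F(\mu)=B(w_\mu)$, with $B$ from Lemma 3.3. Then $F$ is $(d+1)$-local and takes values in $\mathcal E$. By (3) and Markov's inequality,

$$\mathrm{loss}_\mu(F(\mu))\le\mu\Big\{z:e_\mu(z)>\frac1{k+\rho}\Big\}\le(k+\rho)(\mathrm{opt}_\mu+\rho).$$

For small $\rho$ this is at most $k\cdot\mathrm{opt}_\mu+\epsilon$. Lemma 3.2 completes the proof. ∎

## 5 Theorem B: Quadratic lists for half-spaces

### 5.1 Discussion and general form

The obstruction is already present for weak learning.

**Theorem 5.1 (General form of Theorem B).** *For every $d\ge2$ there is a generic set $P\subset\mathbb R^d$ of $(6d^2+1)^d$ points such that the following holds for $\mathcal H_P$ and every $\eta\in(0,1/2)$.*

*Fix a learning rule and a sample size. Suppose that every $\mu$ with $\mathrm{opt}_\mu\le\eta$ has a list of at most $L$ hypotheses, all of loss less than $1/2$, that contains the output with probability greater than $L/(L+1)$. Then $L>\eta d^2/8$.*

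A learner with factor $\alpha$ meets this hypothesis for every $\eta<1/(2\alpha)$, once $\epsilon$ and $\delta$ are small enough. Letting $\eta$ tend to $1/(2\alpha)$ gives Theorem B.

We first build a sphere of matrices in which most rows lie in a common half-space, with a margin. We then round the rows to a grid, which turns the matrices into distributions on a finite domain.

### 5.2 A sphere of matrices

The following construction is known from rank-metric codes and from the study of entangled subspaces [Rot91, CMW08].

**Lemma 5.2.** *For $1\le r\le\min(p,d)$, there is a linear space $W$ of real $p\times d$ matrices, of dimension $(p-r+1)(d-r+1)$, whose nonzero members all have rank at least $r$.*

*Proof.* Group the entries into diagonals according to the value of column index minus row index. Let $W$ consist of the matrices with the following two properties:

- every diagonal of length less than $r$ vanishes;
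- every diagonal of length $\ell\ge r$ has the form $(q(1),\dots,q(\ell))$ for some polynomial $q$ of degree at most $\ell-r$.

A diagonal of length $\ell\ge r$ contributes $\ell-r+1$ to the dimension. This is its number of runs of $r$ consecutive entries. The whole matrix has $(p-r+1)(d-r+1)$ such runs.

Given a nonzero matrix in $W$, take its uppermost nonzero diagonal. The corresponding polynomial has at most $\ell-r$ roots, so the diagonal has at least $r$ nonzero entries. The rows and columns of $r$ of these entries form a triangular submatrix with nonzero diagonal. ∎

**Lemma 5.3.** *Let $1\le r\le p\le d$ and $N=(p-r+1)(d-r+1)$. There are continuous odd maps*

$$a_1,\dots,a_p:\mathbb S^{N-1}\to[-3d^2,3d^2]^d$$

*with the following property. For every $Z\in\mathbb S^{N-1}$ there is $v\in\mathbb R^d$ with $\|v\|_1\le1$ such that $\langle v,a_i(Z)\rangle=3$ for at least $r$ indices $i$.*

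*Proof.* Identify $\mathbb S^{N-1}$ with the unit sphere of $W$. The $r$-th largest singular value $\sigma=\sigma_r(Z)$ is a positive, continuous and even function of $Z$. With $\psi(x)=1/\max(1,\sqrt x)$, put

$$\bar Z=\psi(ZZ^{\mathsf T}/\sigma^2)\,Z/\sigma .$$

This matrix is continuous and odd in $Z$, and its singular values are $\min(1,\sigma_i(Z)/\sigma)$. In particular, its entries lie in $[-1,1]$. Let $a_i(Z)$ be the $i$-th row of $3d^2\bar Z$.

The top $r$ singular values of $\bar Z$ equal $1$. So there are matrices $U\in\mathbb R^{p\times r}$ and $U'\in\mathbb R^{d\times r}$ with orthonormal columns such that $\bar ZU'=U$. Choose a set $I$ of $r$ rows that maximizes $|\det U_I|$. By Cramer's rule, all entries of $UU_I^{-1}$ lie in $[-1,1]$.

Put $v_0=U'U_I^{-1}\mathbf 1$. Then $\bar Zv_0=UU_I^{-1}\mathbf 1$ equals $1$ on $I$, and all its entries have absolute value at most $r$. Hence

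$$\|v_0\|_1\le\sqrt d\,\|v_0\|_2=\sqrt d\,\|\bar Zv_0\|_2\le r\sqrt{pd}\le d^2.$$

Take $v=v_0/d^2$. ∎

### 5.3 Proof of Theorem 5.1

Let $G=\{-3d^2,\dots,3d^2\}^d$. Move each $g\in G$ to a point $\pi(g)$ with $\|\pi(g)-g\|_\infty<1/2$, in such a way that $P=\pi(G)$ is generic.

Given $\eta$, set

$$r=\lceil d/2\rceil,\qquad j=\lfloor\eta r\rfloor,\qquad p=r+j.$$

Since $j\le r-1$, we have $p\le2r-1\le d$. So Lemma 5.3 applies, with

$$N=(j+1)(d-r+1)>\eta\, r(d-r+1)\ge\eta d^2/4.$$

To *round* a vector $a\in[-3d^2,3d^2]^d$ means to pick $g\in G$ with probability $\prod_{l=1}^d(1-|a_l-g_l|)_+$. This distribution is continuous in $a$, and we always have $\|g-a\|_\infty<1$.

For $Z\in\mathbb S^{N-1}$, define $\mu_Z$ by the following experiment. Choose $i\in[p]$ and $b\in\{\pm1\}$ uniformly and independently, round $b\,a_i(Z)$ to $g$, and return the example $(\pi(g),b)$. The map $Z\mapsto\mu_Z$ is continuous.

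**Claim 5.4.** *For every $Z$ we have $\mathrm{opt}_{\mu_Z}\le\eta$.*

*Proof.* Take $v$ from Lemma 5.3, and suppose that the experiment chooses an index $i$ with $\langle v,a_i(Z)\rangle=3$. Since $\|b\,\pi(g)-a_i(Z)\|_\infty<3/2$ and $\|v\|_1\le1$, we get $b\langle v,\pi(g)\rangle>3/2$. So $\operatorname{sign}(\langle v,\pi(g)\rangle-1)=b$. This remains true if we move $v$ slightly to avoid the hyperplanes of Example 1.2. Thus $c_v$ has loss at most $j/p\le\eta$. ∎

Because the maps $a_i$ are odd, $\mu_{-Z}$ is obtained from $\mu_Z$ by flipping the label. Hence every hypothesis $h\in\{\pm1\}^P$ satisfies

$$\mathrm{loss}_{\mu_Z}(h)+\mathrm{loss}_{\mu_{-Z}}(h)=1. \tag{4}$$

By Claim 5.4, we may apply Lemma 3.1 with $\lambda=1/2$. It gives an open cover of $\mathbb S^{N-1}$ in which every point lies in at most $L$ sets. By (4), no member of the cover contains two antipodal points. Theorem 2.4 now yields

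$$L\ge\frac{N-1}2+1>\frac{\eta d^2}8. \qquad∎$$

## 6 Theorem C: Proper learners

### 6.1 Lower bound for proper learners

We use $k$ nearly optimal concepts, each of which can be switched off by placing weight on its own set of points. A similar mechanism makes singletons hard for proper learners in the realizable setting [CMY23]. In an extremal class of small VC dimension, Lemma 2.2 supplies a concept that avoids all the switches. We arrange that every such concept has large loss elsewhere.

Write $N(c)=c^{-1}(-1)$.

**Lemma 6.1.** *Let $\mathcal C$ be a class on $\mathcal X=A\sqcup Y_1\sqcup\dots\sqcup Y_k$, with $A\ne\emptyset$. Let $s,u$ be positive integers with $\alpha s\le u$. Suppose that:*

- *(a) for each $i\in[k]$, some concept $c$ has $N(c)\subseteq A\cup Y_i$ and $|N(c)\cap A|\le s$;*
- *(b) no concept $c$ has $N(c)\subseteq A$ and $|N(c)|\le u$.*

*Then $\mathrm{LR}^\alpha_{\rm prop}(\mathcal C)\ge k$.*

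*Proof.* For $t\in\Sigma_{[k]}$, give weight $1$ to each point of $A$, and weight $(u+1)(1-kt_i)_+$ to each point of $Y_i$. Let $\mu_t$ choose a point with probability proportional to its weight, and label it $+1$. The loss of $c$ is then the normalized weight of $N(c)$.

Some $t_i$ is at least $1/k$. So by (a), some $N(c)$ has weight at most $s$.

Take the cover $\{V_c\}_{c\in\mathcal C}$ of Lemma 3.1, with $\epsilon=1/((u+1)|\mathcal X|)$. If $t\in V_c$, then $N(c)$ has weight less than $\alpha s+1\le u+1$. By (b), $N(c)$ meets some $Y_i$. Every such $i$ has $t_i>0$, since otherwise the points of $Y_i$ would have weight $u+1$.

Group the nonempty sets $V_c$ according to the least $i$ for which $N(c)$ meets $Y_i$. Theorem 2.3 gives a point that lies in a set from each of the $k$ groups. ∎

Now let $d=6u$, $s=\lfloor u/\alpha\rfloor\ge2$ and $A=[2u]$, and put

$$k=u\,2^{s-2}\ge\frac d{48}\,2^{d/(6\alpha)}.$$

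**Lemma 6.2.** *There are sets $E_1,\dots,E_k\subseteq A$ of size $s$ such that every $U\subseteq A$ with $|U|\le u$ contains $E_i$ for fewer than $2u$ indices $i$.*

*Proof.* Choose the sets uniformly and independently. A fixed $U$ contains $E_i$ with probability at most $2^{-s}$. It contains $2u$ of them with probability at most $\binom k{2u}2^{-2us}\le(e/8)^{2u}$. There are at most $2^{2u}$ sets $U$, and $(e/4)^{2u}<1$. ∎

For $J\subseteq[k]$, write $E_J=\bigcup_{i\in J}E_i$.

*Proof of Theorem C, part 1.* We give two classes that satisfy the hypotheses of Lemma 6.1.

**A small extremal class.** Let $Y_i=\{y_i\}$. Identify a pair $(U,J)$, where $U\subseteq A$ and $J\subseteq[k]$, with the concept that is negative exactly on $U\cup\{y_i:i\in J\}$. Define

$$\mathcal E=\big\{(U,J):\ E_J\subseteq U,\ \ |E_J|\le u,\ \text{ and }\ (J\ne\emptyset\text{ or }|U|>u)\big\}.$$

The concepts $(E_i,\{i\})$ give (a), and (b) holds by definition.

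There are at most $2^{2u}$ choices for each of $U$ and $E_J$. By Lemma 6.2, there are at most $2^{2u}$ choices for $J$ given $E_J$. So $|\mathcal E|\le2^{d}$. The domain has $2u+k\le2^d$ points.

To check extremality, suppose that $S=D\cup\{y_i:i\in J\}$ is shattered, where $D\subseteq A$. Put $U_0=A\setminus D$. Some concept is positive on $D$ and negative on the rest of $S$. This shows that $E_J\subseteq U_0$ and $|E_J|\le u$. There are two cases.

- Suppose $|U_0|>u$. Then all pairs $(U,J')$ with $U\supseteq U_0$ and $J'\subseteq J$ lie in $\mathcal E$.
- Suppose $|U_0|\le u$. Take a concept $(U_1,J_1)$ that is positive on all of $S$. Then $U_1\subseteq U_0$, so $J_1$ contains some index $i$. This index satisfies $i\notin J$ and $E_i\subseteq U_0$. Hence all pairs $(U,J'\cup\{i\})$ with $U\supseteq U_0$ and $J'\subseteq J$ lie in $\mathcal E$.

In each case, the listed pairs strongly shatter $S$.

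**Half-spaces.** In $\mathbb R^d=\mathbb R^A\times\mathbb R^{4u}$, consider the points and polytopes

$$v_i=(\mathbf 1_{E_i};\ i,i^2,\dots,i^{4u}),\qquad \Pi_i=\operatorname{conv}\{v_j:j\ne i\},\qquad i\in[k].$$

Identify $a\in A$ with the inequality $v(a)\le0$ on the $a$-th coordinate of $v\in\mathbb R^d$. Let $Y_i$ be a finite system of linear inequalities that defines $\Pi_i$. Repeated inequalities are treated as distinct. The point $v_i$ violates only inequalities in $E_i\cup Y_i$, which will give (a).

For (b), suppose that some $v\in\bigcap_i\Pi_i$ violates at most $u$ inequalities of $A$. Write $v$ as a convex combination of the $v_j$ with inclusion-minimal support $J$. The violated inequalities are exactly those in $E_J$, so $|J|<2u$ by Lemma 6.2.

The polynomial $\prod_{j\in J}(x-j)^2$ has degree less than $4u$. It therefore defines an affine function on $\mathbb R^d$ that vanishes at $v_j$ for $j\in J$ and is positive at all other $v_j$. Consequently, every convex representation of $v$ is supported in $J$. For $i\in J$, the condition $v\in\Pi_i$ now gives a representation supported in $J\setminus\{i\}$. This contradicts minimality.

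It remains to make the system generic. We have just shown that finitely many subsystems, each containing $Y_1$, are infeasible. They stay infeasible under small perturbations. Indeed, take solutions of perturbed systems as the perturbation tends to zero. A subsequence either converges to a solution of the original system, or yields a nonzero recession direction of the polytope $\Pi_1$. Both are impossible.

Relax all inequalities slightly, so that each $v_i$ strictly satisfies those outside $E_i\cup Y_i$. Then perturb them by a much smaller amount, so that their boundaries are the hyperplanes $\langle v,x\rangle=1$ for $x$ in a generic set $P$. After flipping the labels of some points, $N(c_v)$ is the set of inequalities that $v$ violates. Thus $\mathcal H_P$ satisfies (a) and (b). ∎

### 6.2 Upper bound for proper learners

Following the idea of random sample consensus [FB81], we guess a set of examples on which many nearly optimal concepts are right. To make the guess list-replicable, we perturb its score with the exponential shifts of Miller, Peng and Xu [MPX13] and take a union bound over a net. Nets also underlie the earlier polylogarithmic bounds on $\mathrm{LR}$ described in [Zha26].

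**Lemma 6.3.** *Let $\mathcal G$ be a finite set and let $f:\Delta\to\mathbb R^{\mathcal G}$ be continuous. Let $\gamma>0$ and $\sigma=\gamma/\ln(4|\mathcal G|)$. Suppose that every value of $f$ is within $\ell_\infty$-distance $\sigma/4$ of a finite set $\mathcal N\subset\mathbb R^{\mathcal G}$. Put $L=\lceil3\ln(2|\mathcal N|)\rceil$. Then there is an $L$-local function $S:\Delta\to\mathcal G$ with*

$$f_{S(\mu)}(\mu)\ge\max_{g\in\mathcal G}f_g(\mu)-\gamma\qquad\text{for all }\mu.$$

*Proof.* We may assume $|\mathcal G|>L$. Let $\xi_g$, $g\in\mathcal G$, be independent exponential variables of mean $\sigma$. The probability that some $\xi_g$ exceeds $\gamma$ is at most $|\mathcal G|e^{-\gamma/\sigma}=1/4$.

Fix $a\in\mathcal N$, and call $g$ *close* if $a_g+\xi_g$ is within $\sigma$ of the largest such value. Condition on which $L$ indices have the largest values, and on all the other values. Let $y$ be the largest of those other values. The top $L$ values are then independent, each conditioned to exceed $y$. By memorylessness, each is at most $y+\sigma$ with probability at most $1-1/e$.

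More than $L$ indices are close only if all $L$ of these events occur. This has probability at most $(1-1/e)^L\le e^{-L/3}\le1/(2|\mathcal N|)$.

We can therefore fix $\xi\in[0,\gamma]^{\mathcal G}$ so that every $a\in\mathcal N$ has at most $L$ close indices. Let $S(\mu)$ maximize $f_g(\mu)+\xi_g$. The required inequality is immediate. Every $\mu$ has a neighborhood on which $f$ stays within $\sigma/2$ of a single $a\in\mathcal N$. On that neighborhood, all values of $S$ are close indices for $a$. ∎

*Proof of Theorem C, part 2.* Choosing an optimal concept is an $M$-local function, so we may assume $\alpha\ge8$ and $M\ge2$. Let $\mathcal E$ be the class, and let $d\le\log_2M$ be its VC dimension. Set

$$\ell=\ln(2M),\qquad p=(2M)^{-8/\alpha},\qquad\tau=\frac p{16(d+1)},\qquad m=\Big\lceil\frac{4\ell}{\alpha\tau}\Big\rceil.$$

**Rescaling the loss.** Add a dummy example on which every concept is right. Define a distribution $\nu_\mu$ by

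$$\nu_\mu(z)=\mu(z)\min(e_\mu(z),\tau)/\theta_\mu\qquad(z\in\Omega),$$

with the remaining mass on the dummy. This is well defined by (3). It has two properties:

- (i) Every $c\in\operatorname{supp}Q_\mu$ has $\mathrm{loss}_{\nu_\mu}(c)\le\tau$.
- (ii) If $c$ is right on all $z$ with $e_\mu(z)\le\tau$, then $\mathrm{loss}_\mu(c)=(\theta_\mu/\tau)\,\mathrm{loss}_{\nu_\mu}(c)$.

**The candidates.** For a sequence $R$ of $m$ examples, let $V(R)$ be the set of concepts that are right on all of them. Let $\mathcal G$ be the family of nonempty sets $V(R)$. For $V\in\mathcal G$, define the continuous score

$$f_V(\mu)=\min\Big\{Q_\mu(V)-2(d+1)\tau,\ \ \alpha\tau-\max_{c\in V}\mathrm{loss}_{\nu_\mu}(c)\Big\}.$$

We claim that $\max_Vf_V(\mu)\ge\tau$. Draw $R\sim\nu_\mu^m$. By (i),

$$\mathbb E\,Q_\mu(V(R))\ge(1-\tau)^m\ge e^{-2\tau m}\ge pe^{-2\tau}\ge3p/4.$$

The probability that $V(R)$ contains a concept of $\nu_\mu$-loss greater than $\alpha\tau/2$ is at most $Me^{-m\alpha\tau/2}\le1/(4M)\le p/2$. So some $V(R)$ contains no such concept and has $Q_\mu(V(R))\ge p/4=4(d+1)\tau$. This proves the claim.

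**Selecting a candidate.** Call two examples equivalent if the same concepts are right on them. Since $\mathcal E$ is connected, it has a spanning tree with $M-1$ edges, and so it is non-constant on at most $M-1$ points. Thus there are at most $2M$ equivalence classes, including that of the dummy. It follows that $|\mathcal G|\le(2M)^m$ and $\ln(4|\mathcal G|)=O(\ell^2/\tau)$.

We apply Lemma 6.3 with $\gamma=\tau$, so that $1/\sigma=O(\ell^2/\tau^2)$. Let

$$t=\big\lceil8\sigma^{-2}\ln(4|\mathcal G|+4M)\big\rceil=O(\ell^6/\tau^5).$$

By Hoeffding's inequality, some empirical distribution of $t$ concepts approximates every $Q_\mu(V)$ to within $\sigma/4$. Likewise, some empirical distribution of $t$ examples approximates every $\mathrm{loss}_{\nu_\mu}(c)$ to within $\sigma/4$. The score vectors computed from all such pairs form a suitable set $\mathcal N$, of size at most $(2M^2)^t$.

We obtain an $L_1$-local function $S:\Delta\to\mathcal G$, with $L_1=O(\ell^7/\tau^5)$, such that $f_{S(\mu)}(\mu)\ge0$ for all $\mu$.

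**The output.** Choose a continuous $\varphi:[0,1]\to[0,1]$ that equals $1$ on $[0,\tau]$ and $0$ on $[2\tau,1]$. For $V\in\mathcal G$, let $w_{V,\mu}(z)=1$ if all concepts of $V$ are right on $z$, and let $w_{V,\mu}(z)=\varphi(e_\mu(z))$ otherwise.

Let $V=S(\mu)$, and take any $d+1$ or fewer examples in the support of $w_{V,\mu}$. The concepts of $V$ that are wrong on at least one of them have $Q_\mu$-mass less than $2(d+1)\tau\le Q_\mu(V)$. So these examples are realizable, and Lemma 2.2 gives $w_{V,\mu}\in K_{\mathcal E}$.

Define $F(\mu)=B(w_{V,\mu})\in\mathcal E$. This concept is right on a sequence that defines $V$, so it belongs to $V$. Its $\nu_\mu$-loss is therefore at most $\alpha\tau$. By (ii),

$$\mathrm{loss}_\mu(F(\mu))\le\alpha\theta_\mu=\alpha\cdot\mathrm{opt}_\mu+\alpha\rho.$$

Near any point, $S$ takes at most $L_1$ values. For each value $V$, the map $\mu\mapsto w_{V,\mu}$ is continuous, and $B$ is $(d+1)$-local on the closed set $K_{\mathcal E}$. Hence $F$ is $(d+1)L_1$-local. Since $1/\tau=O(\ell M^{8/\alpha})$, we have $(d+1)L_1=O(\ell^{13}M^{40/\alpha})$. This bound does not depend on $\rho$, so Lemma 3.2 completes the proof. ∎

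### 6.3 Upper bound for improper learners

We use [Zha26, Theorem 1.1]: a class with $M$ concepts on $n$ points has $\mathrm{LR}\le805\ln(2M)\ln(2n)$.

*Proof of Proposition 1.3.* Let $t$ be the least odd integer greater than $50\ln(2n)$. Let $\mathcal D$ be the class of majority votes of $t$ concepts, so that $|\mathcal D|\le M^t$.

If $e_\mu(z)<2/5$, then the majority of $t$ independent draws from $Q_\mu$ is wrong on $z$ with probability at most $e^{-t/50}<1/(2n)$. By the union bound, the set of all such $z$ is realizable by $\mathcal D$.

Choose a continuous $\varphi:[0,1]\to[0,1]$ that equals $1$ on $[0,1/3]$ and $0$ on $[2/5,1]$. Apply Lemma 3.3 to $\mathcal D$, and put $F(\mu)=B(\varphi\circ e_\mu)$. By (3), the loss of $F(\mu)$ is at most $3\theta_\mu$. Lemma 3.2 gives

$$\mathrm{LR}^3\le\mathrm{LR}(\mathcal D^+)\le805\ln(2M^t)\ln(2n+2)=O(\log(2M)\log^2(2n)).\qquad∎$$
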